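\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\act}{\mathrm{act}}
\newcommand{\idle}{\mathrm{idle}}

\title{Asymptotically Exact Gain Bounds for Scalar Robust Control\\
with Noisy Measurements and Unknown Input Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal $\ell_2$-gain $\gamma^\star$ from disturbance and noise to state, over all deterministic causal controllers, for a scalar system with known pole $a\neq0$, input gain $\pm1$ and unit measurement gain. Kjellqvist and Rantzer gave a sufficient condition for certainty equivalence control to meet a prescribed gain. We prove a converse that applies to every controller, and construct a linear periodic controller with a strictly better guarantee than theirs. The two bounds differ by less than $1/2$ for every $a$, and by $O(|a|^5)$ as $a\to0$. For large poles we close the gap: $\gamma^\star=2a^2+C_\star+o(1)$, where $C_\star\approx0.877$ is given by an explicit variational problem. The earlier guarantee has $3/2$ in place of $C_\star$.
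\end{abstract}

\section{Introduction}
A controller that does not know the sign of its actuator must sometimes push the wrong way. With a perfect sensor it sees the result of each push. With a noisy sensor it must also allow for having misread the state, and the two errors compound. How much performance is necessarily lost?

Worst-case formulations of adaptive control were developed in \citet{Didinsky94} and, for finite model sets, in \citet{Rantzer21}. For scalar systems with sign uncertainty and exact state measurements, \citet{Vinnicombe04} attained the gain $|a|+\sqrt{1+a^2}$. His conjecture that this is optimal was proved in \citet{Rantzer25}, for a multivariable class with randomized policies. Related exact results appear in \citet{Rantzer26} for single-input systems and in \citet{Ho26} for a scalar system with uncertain pole.

Measurement noise was added by \citet{KR22}, whose paper is our starting point. They compressed the history into one $\mathcal H_\infty$-observer and one cumulative cost per model, and their Theorem~10 bounds the gain of a certainty equivalence controller for an unknown input sign. Their Remark~12 obtains the further value
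\[
 \gamma_{\mathrm V}=\big(|a|+\sqrt{1+a^2}\big)\sqrt{1+a^2}
\]
from Vinnicombe's policy. Both guarantees are $2a^2+3/2+o(1)$ for large $|a|$. The framework was extended to multivariable systems in \citet{KR24}, with suboptimal controllers computed from Bellman inequalities. We know of no earlier converse for the noisy sign problem that grows quadratically in $a$. For this problem, the present paper:
\begin{enumerate}
\item gives a closed-form necessary condition, valid for all deterministic causal controllers,
\item improves both earlier guarantees for every $a\ne0$, with an explicit controller whose gain is within $1/2$ of the optimum,
\item determines the optimal gain with vanishing additive error as $|a|\to\infty$, and through fourth order as $a\to0$.
\end{enumerate}

\subsection{Contributions and Outline}
Section~\ref{sec:problem} defines the optimal gain. In Section~\ref{sec:game} we rewrite the information state of \citet{KR22} as a game with two budgets and introduce a scalar margin $\Theta$. The two conditions of their Theorem~10 amount to $\Theta\ge2$, and Theorem~\ref{thm:lower} shows that $\Theta\ge1$ is necessary. In Section~\ref{sec:periodic}, Theorem~\ref{thm:periodic} gives a sufficient condition that holds whenever $\Theta\ge3/2$. Section~\ref{sec:reserve} contains the main result, Theorem~\ref{thm:main}, which shows that the critical margin tends to approximately $1.377$ as $|a|\to\infty$. It ends by showing that for two or more copies of the plant with a common sign, the bound $\Theta\ge1$ is asymptotically attained. For intermediate $a$ we bracket the optimal gain but do not determine it exactly.

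\section{Notation}
The Euclidean norm is $|\cdot|$. For a complex matrix $Q$, the conjugate transpose, spectral norm and Frobenius norm are $Q^*$, $\|Q\|$ and $\|Q\|_F$. To a signal $y$ we associate the formal power series $\tilde y(\lambda)=\sum_{t\ge0}y(t)\lambda^t$ and the column $\vec y(\lambda)=(\tilde y(\lambda),\tilde y(-\lambda))^\top$. Square roots of analytic functions are taken positive at $\lambda=0$. A superscript $+$ marks a value at the next time step.

\section{The Optimal $\ell_2$ Gain under an Unknown Input Sign}\label{sec:problem}
Consider
\begin{equation}\label{eq:sys}
 x(t+1)=ax(t)+bu(t)+w(t),\qquad y(t)=x(t)+v(t),\qquad t\ge0,
\end{equation}
where $a$ is known and the constant $b\in\{-1,1\}$ is not. A policy is any sequence of maps $u(t)=\mu_t(y(0),\dots,y(t))$. Multiplying the signals by alternating signs turns $a$ into $-a$, and $u=0$ is optimal when $a=0$. We therefore assume $a>0$ from now on.

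For $\gamma>1$, let $P$ be the positive solution of the Riccati equation
\begin{equation}\label{eq:ric}
 \frac{a^2P}{P+\gamma^2-1}+\frac P{\gamma^2}=1 .
\end{equation}
The left side increases with $P$ and decreases with $\gamma$. Hence $P$ is unique and strictly increasing in $\gamma$, and $P>1$ exactly when $\gamma>\sqrt{1+a^2}$. Following \citet{KR22}, we say that a policy \emph{achieves} $\gamma$ if
\begin{equation}\label{eq:gain}
 \sum_{t\le T}x(t)^2-\gamma^2\sum_{t<T}w(t)^2-\gamma^2\sum_{t\le T}v(t)^2-Px(0)^2\le0
\end{equation}
for both signs $b$, all $T\ge0$ and all $x(0),w,v$. The achievable values form a half-line, whose infimum is the \emph{optimal gain} $\gamma^\star$. The case $T=0$ requires $P\ge1$, so after this section we only consider $\gamma>\sqrt{1+a^2}$.

\begin{remark}
The same infimum results if \eqref{eq:gain} is required only for $x(0)=0$. A policy with this weaker property answers zero measurements with zero inputs. Taking $v=-x$ before time $N$, the disturbances can then reach any $x(N)$ with $\sum_{t<N}(\gamma^2w^2+\gamma^2v^2-x^2)=P_Nx(N)^2$, where $P_1=\gamma^2$ and $P_{N+1}^{-1}=a^2/(P_N+\gamma^2-1)+\gamma^{-2}$. So the policy restarted after $N$ zero measurements satisfies \eqref{eq:gain} with weight $P_N$. Since $P_N$ decreases to $P$, every $\gamma'>\gamma$ is achievable.
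\end{remark}

\section{An information-state game}\label{sec:game}
Put $X=P+\gamma^2-1$ and
\[
 k=\frac{\gamma^2P}X,\qquad \alpha=\frac{aP}X,\qquad h=\frac{ak}{P-1},\qquad
 H=h+\alpha=\frac{aP}{P-1},\qquad \delta=\frac\alpha{2h}=\frac{P-1}{2\gamma^2}.
\]
These definitions and \eqref{eq:ric} give
\begin{equation}\label{eq:ids}
\begin{gathered}
 \frac a\alpha=\frac{\gamma^2}k=1+a^2+2\delta,\qquad 1-\frac1k=2\delta(a^2+2\delta),\\
 a\alpha=1-\frac P{\gamma^2},\qquad \Big(1-\frac1k\Big)h=a-\alpha .
\end{gathered}
\end{equation}
In particular $k>1$ and $2\delta<a^{-2}$. Moreover $\alpha^2=a\alpha P/X<P/\gamma^2$, so $\alpha(a+\alpha)<1$ and $\alpha<1$.

The next lemma is Theorem~5 of \citet{KR22}, which builds on \citet{Basar95}, in rescaled coordinates.

\begin{lemma}[Budgets]\label{lem:budget}
Given a policy and a measurement sequence $y$, let $\xi_b(0)=R_b(0)=0$ and
\begin{align}
 \xi_b(t+1)&=\alpha\xi_b(t)+hy(t)+b(H/a)u(t),\label{eq:xi}\\
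 R_b(t+1)&=R_b(t)-\xi_b(t)^2+k\big(y(t)-\xi_b(t)\big)^2.\label{eq:R}
\end{align}
The policy achieves $\gamma$ if and only if $R_b(t)\ge0$ for all $b,t,y$. This is in turn equivalent to $\xi_b(t)^2\le R_b(t)$ for all $b,t,y$.
\end{lemma}

\begin{proof}
Fix $b$ and $y$, and hence $u$. Every state path then determines $w$ and $v$. Put $\hat x=(1-1/P)\xi_b$ and $L=-(1-1/P)R_b$. We claim that the maximum of $\sum_{j<t}(x^2-\gamma^2w^2-\gamma^2v^2)-Px(0)^2$ over paths with $x(t)=x$ is $L(t)-P(x-\hat x(t))^2$. This holds at $t=0$. With $\bar x=(P\hat x+\gamma^2y)/X$, completing squares gives
\begin{gather*}
 L-P(x-\hat x)^2+x^2-\gamma^2(y-x)^2=L^+-X(x-\bar x)^2,\\
 \min_x\big\{X(x-\bar x)^2+\gamma^2(x^+-ax-bu)^2\big\}=P(x^+-a\bar x-bu)^2 .
\end{gather*}
Since $a\bar x+bu=\hat x^+$, the claim follows by induction. The first identity also shows that the maximum of the left side of \eqref{eq:gain} is $L(T+1)$. For the last assertion, minimize \eqref{eq:R} over $y(t)$.
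\end{proof}

The sum $S=\xi_1+\xi_{-1}$ is not affected by the input:
\begin{equation}\label{eq:S}
 S(t+1)=\alpha S(t)+2hy(t).
\end{equation}
The difference $\xi_1(t+1)-\xi_{-1}(t+1)$ can be given any value by the choice of $u(t)$. We thus have a game in which the adversary picks a measurement and the controller splits the resulting $S$ into two parts. The square of each part must fit within its budget $R_b$. We measure how favourable the game is by the \emph{margin}
\begin{equation}\label{eq:Theta}
 \Theta(\gamma)=\frac{\gamma^2}{\sqrt{\gamma^2-P}}-\frac{2\gamma^2}{P-1}
 =\frac{\sqrt k-2h}\alpha=\frac\gamma a\sqrt{1+a^2+2\delta}-\frac1\delta .
\end{equation}

\begin{lemma}[Margin]\label{lem:margin}
If $\gamma'>\gamma$, then $\Theta(\gamma')-\Theta(\gamma)>\gamma'-\gamma$. For each $\theta\in\R$ the equation $\Theta(\gamma)=\theta$ has a unique root $\gamma_\theta$, and $\gamma_\theta=2a^2+\theta-\frac12+O(a^{-2})$ as $a\to\infty$.
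\end{lemma}

\begin{remark}\label{rem:KR}
Theorem~10 of \citet{KR22} assumes $P>2\gamma-1$ and
\[
 (P+2\gamma^2-1)(P-1-2d)^2\ge(P-1)\big((P+1)^2-4\gamma^2\big),\qquad d=\sqrt{\gamma^2-P},
\]
where we place the parentheses as in their proof. Since $(P+1)^2-4\gamma^2=(P-1)^2-4d^2$, the first condition says $P-1>2d$, that is, $\Theta>0$. After division by $P-1-2d$, the second says $\Theta\ge2$. Their guarantee is therefore exactly $\gamma_2$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
By \eqref{eq:ids},
\begin{equation}\label{eq:param}
 \gamma^2=\frac{1+a^2+2\delta}{1-2\delta(a^2+2\delta)} .
\end{equation}
So $\delta$ increases continuously with $\gamma$, and tends to zero as $\gamma\downarrow\sqrt{1+a^2}$. The last expression in \eqref{eq:Theta} now gives the inequality, and the existence and uniqueness of the root.

Fix $\tau\in\R$ and let $\gamma=2a^2+\frac12+\frac\tau4$. From \eqref{eq:ids} and $2\delta<a^{-2}$ we get successively
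\[
 k=4a^2+\tau-2+O(a^{-2}),\qquad \delta^{-1}=2a^2+\tfrac12+O(a^{-2}),\qquad \alpha=a^{-1}-a^{-3}+O(a^{-5}),
\]
and $h+H=\alpha(1+\delta^{-1})=2a-\frac1{2a}+O(a^{-3})$. Thus
\begin{equation}\label{eq:large}
 k\to\infty,\qquad k\delta\to2,\qquad k-(h+H)^2=\tau+O(a^{-2}).
\end{equation}
Dividing the last relation by $\alpha(\sqrt k+h+H)=4+O(a^{-2})$ gives $\Theta=1+\tau/4+O(a^{-2})$. Take $\tau=4(\theta-1)$ and use the inequality already proved.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If some policy achieves $\gamma$, then $\Theta(\gamma)\ge1$. Hence $\gamma^\star\ge\gamma_1$ for every $a>0$.
\end{theorem}

\begin{remark}
The proof sums over the two signs with weights that remove the input. The state-feedback converse in \citet{Rantzer25} uses the same idea.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $k>1$ and $R_b-\xi_b^2\ge0$, equation \eqref{eq:R} gives $R_b^+\le k(R_b-2y\xi_b+y^2)$. The total budget $\Sigma=R_1+R_{-1}\ge0$ therefore satisfies $\Sigma^+\le k\big(\Sigma+2y(y-S)\big)$. It follows that
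\[
 \sum_{t<T}k^{-t}y(t)\big(y(t)-S(t)\big)\ge0\qquad\text{for all $T$ and $y$.}
\]
Choose $y(t)=k^{t/2}$. By \eqref{eq:S}, $S(t)=2h(k^{t/2}-\alpha^t)/(\sqrt k-\alpha)$, so the terms converge to $1-2h/(\sqrt k-\alpha)$. This limit must be nonnegative, which says $\Theta\ge1$.
\end{proof}

\section{Periodic control}\label{sec:periodic}
Periodic linear controllers can simultaneously stabilize plants that no time-invariant linear controller can \citep{KPT85}. An alternating gain is also mentioned by \citet{Kjellqvist24} for an integrator with magnitude measurements. We combine an alternating sign with a filter chosen for the noise. Put
\[
 \chi=\big(1-(1-1/k)\alpha^2\big)^{-1/2}
\]
and define the \emph{alternating controller} by
\begin{equation}\label{eq:controller}
 u(t)=(-1)^t\sum_{j=0}^tK_jy(t-j),\qquad
 \sum_{j\ge0}K_j\lambda^j=a\chi\sqrt{1-\alpha^2}\,\sqrt{\frac{1+\alpha\lambda}{1-\alpha\lambda}} .
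\end{equation}
The filter is not rational, but its coefficients decay exponentially. To describe the closed loop, let
\[
 l=\chi H\sqrt{1-\alpha^2},\qquad \omega=H^2-l^2=\chi^2H^2\alpha^2/k .
\]

\begin{proposition}\label{prop:Q}
Under \eqref{eq:controller}, the residual $e_b=y-\xi_b$ satisfies $\vec\xi_b=Q\vec e_b$, where
\[
 Q(\lambda)=\frac1{1-\omega\lambda^2}
 \begin{bmatrix}h\lambda+(hH-l^2)\lambda^2& bl\lambda\sqrt{1-\alpha^2\lambda^2}\\
 -bl\lambda\sqrt{1-\alpha^2\lambda^2}&-h\lambda+(hH-l^2)\lambda^2\end{bmatrix},
 \qquad \det Q=\frac{(l^2-h^2)\lambda^2}{1-\omega\lambda^2}.
\]
\end{proposition}

\begin{proof}
Multiplication by $(-1)^t$ replaces $\lambda$ by $-\lambda$. So \eqref{eq:xi} gives $\vec\xi_b=\Xi\vec y$ with
\[
 \Xi=\begin{bmatrix}h\lambda/(1-\alpha\lambda)&bl\lambda/\sqrt{1-\alpha^2\lambda^2}\\
 -bl\lambda/\sqrt{1-\alpha^2\lambda^2}&-h\lambda/(1+\alpha\lambda)\end{bmatrix}.
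\]
Here $\det\Xi=(l^2-h^2)\lambda^2/(1-\alpha^2\lambda^2)$ and $\det(I-\Xi)=(1-\omega\lambda^2)/(1-\alpha^2\lambda^2)$. Now use the $2\times2$ identity $Q=\Xi(I-\Xi)^{-1}=\big(\Xi-(\det\Xi)I\big)/\det(I-\Xi)$.
\end{proof}

\subsection{Conditions for a near-optimal gain}

\begin{theorem}[Periodic control, upper bound]\label{thm:periodic}
Let $a>0$ and $\gamma>\sqrt{1+a^2}$. The alternating controller achieves $\gamma$ if
\begin{equation}\label{eq:suff}
 \sqrt k\ge h+\chi H .
\end{equation}
This condition holds whenever $\Theta(\gamma)\ge3/2$, and it holds for some $\gamma<\gamma_{\mathrm V}$. Consequently
\[
 \gamma_1\le\gamma^\star\le\gamma_{3/2}<\min\{\gamma_1+\tfrac12,\ \gamma_2\},\qquad \gamma^\star<\gamma_{\mathrm V}.
\]
\end{theorem}

\begin{remark}
The necessary condition of Theorem~\ref{thm:lower} is \eqref{eq:suff} with $\chi$ replaced by $1$. The table gives numerical values, with the two new bounds rounded outwards. For the integrator, $\gamma_1=\sqrt{10}$ exactly.
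\begin{center}\upshape
\begin{tabular}{c|cc|cc}
$a$&lower bound $\gamma_1$&achieved by \eqref{eq:controller}&$\gamma_{\mathrm V}$&$\gamma_2$\\\hline
$1/2$&$1.76$&$1.78$&$1.81$&$1.95$\\
$1$&$3.16$&$3.26$&$3.41$&$3.64$\\
$2$&$8.79$&$9.14$&$9.47$&$9.59$
\end{tabular}
\end{center}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Assume \eqref{eq:suff}. Then $k\omega+l^2=\chi^2H^2\le(\sqrt k-h)^2$ and $0<h<\sqrt k$. This implies
\begin{equation}\label{eq:cons}
 0<\omega<1,\qquad k(1-\omega)-(l^2-h^2)\ge2h\sqrt k,\qquad h^2\le k(1-\omega).
\end{equation}
So $Q$ is analytic in a neighbourhood of the closed unit disc, and $|\det Q|\le k$ on the unit circle.

\medskip\noindent\textbf{The frequency inequality:}
For $|\lambda|=1$ and $\zeta=\lambda^2$, put $\Delta(\zeta)=|1-\omega\zeta|^2\det(kI-Q^*Q)$. Since $\det(kI-Q^*Q)=k^2-k\|Q\|_F^2+|\det Q|^2$, Proposition~\ref{prop:Q} gives
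\[
 \Delta(\zeta)=k^2|1-\omega\zeta|^2+(l^2-h^2)^2-2k\big(h^2+(hH-l^2)^2+l^2|1-\alpha^2\zeta|\big).
\]
Using $\alpha=H-h$ and $\omega=H^2-l^2$, the last bracket at $\zeta=1$ equals $(1-\omega)(l^2-h^2)+2h^2$. By \eqref{eq:cons},
\[
 \Delta(1)=\big(k(1-\omega)-(l^2-h^2)\big)^2-4kh^2\ge0 .
\]
For the other frequencies we use
\[
 |1-\omega\zeta|^2=(1-\omega)^2+\omega|1-\zeta|^2,\qquad
 |1-\alpha^2\zeta|\le1-\alpha^2+\frac{\alpha^2|1-\zeta|^2}{2(1-\alpha^2)},
\]
where the inequality follows from the corresponding identity for $\alpha^2$ and concavity of the square root. They give
\[
 \Delta(\zeta)-\Delta(1)\ge k|1-\zeta|^2\Big(k\omega-\frac{l^2\alpha^2}{1-\alpha^2}\Big)=0 .
\]
Thus $k$ does not lie strictly between the two eigenvalues of $Q^*Q$. Their product is at most $k^2$, so $\|Q\|^2\le k$ on the circle. Apply Parseval's identity to $Q$ times the truncation of $\vec e_b$ at degree $T$. This product agrees with $\vec\xi_b$ through degree $T$, so $\sum_{t\le T}\xi_b(t)^2\le k\sum_{t\le T}e_b(t)^2$. That is, $R_b(T+1)\ge0$, and Lemma~\ref{lem:budget} applies.

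\medskip\noindent\textbf{Margin $3/2$:}
By \eqref{eq:ids}, $(1-1/k)\alpha(H+\alpha)<\alpha(a+\alpha)<1$. Hence $\chi^{-2}>H/(H+\alpha)$, and $\chi H<\sqrt{H(H+\alpha)}<H+\alpha/2$. So $\Theta\ge3/2$ implies \eqref{eq:suff}. The comparisons between the $\gamma_\theta$ follow from Lemma~\ref{lem:margin}.

\medskip\noindent\textbf{Comparison with $\gamma_{\mathrm V}$:}
By continuity it suffices to show that \eqref{eq:suff} is strict at $\gamma=\gamma_{\mathrm V}$. Write $s=a/\sqrt{1+a^2}$, so that $\gamma=1/(1-s)$. Put $\phi=1+2\delta(1-s^2)$ and $\psi=s^2(1-s^2)/\phi\le\frac14$. From \eqref{eq:ids} we have $a\alpha=s^2/\phi$ and $\psi=\phi\alpha^2$. The relations $2\delta=1-\gamma^{-2}-a\alpha$ and $k/(4h^2)=\delta^2\gamma^2/(a\alpha)$ become
\[
 \delta=\frac{s(1-s)}{1-\psi},\qquad \frac k{4h^2}=\frac\phi{(1-\psi)^2}.
\]
Using $1+2\delta=\phi+2\delta s^2$, we obtain
\[
 \frac k{4h^2}-(1+\delta)^2=\frac{\phi\psi}{(1-\psi)^2}\Big(1-\psi+\frac{2s\psi}{1+s}\Big)
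 >\frac{\phi^2\alpha^2}{1-\alpha^2}\ge\phi^2(\chi^2-1).
\]
On the other hand, $\chi-1\le(\chi^2-1)/2$ gives
\[
 \frac{(h+\chi H)^2}{4h^2}-(1+\delta)^2\le(\tfrac12+\delta)(1+\delta)(\chi^2-1).
\]
It remains to check $(\frac12+\delta)(1+\delta)\le\phi^2$. If $s^2\le\frac12$, then $\phi\ge1+\delta$. Otherwise $\delta\le\frac43s(1-s)<0.28$, and the product is less than $1$.
\end{proof}

\begin{corollary}[Small poles]
As $a\downarrow0$, $\gamma^\star=1+a+a^2+\frac12a^4+O(a^5)$.
\end{corollary}

\begin{proof}
Fix $j$, put $\delta=a-a^2+ja^5$ and define $\gamma$ by \eqref{eq:param}. Then $\sqrt k=1+2a^2-3a^3+7a^4+O(a^5)$, and
\[
 \gamma=1+a+a^2+\tfrac12a^4+O(a^5),\qquad \Theta=1+(j-2)a^3+O(a^4).
\]
Condition \eqref{eq:suff} reads $\Theta\ge1+(\chi-1)H/\alpha=1+a^3+O(a^4)$. For small $a$, the choice $j=4$ is therefore achievable, while $j=1$ is excluded by Theorem~\ref{thm:lower}.
\end{proof}

\section{Control with a reserve}\label{sec:reserve}
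For large $a$, the preceding results place $\gamma^\star-2a^2$ between $\frac12-o(1)$ and $1+o(1)$. Neither end is sharp. We will see that the controller gains from giving one model slightly more than all of $S$ and the other a small part of opposite sign. To afford that small part, it must have left some budget unspent in the previous step. The optimal gain balances the benefit against the cost of this reserve.

Let $\mathcal Q$ be the set of summable sequences $(q_t)_{t\ge0}$ with $q_0=1$ and $q_t>q_{t-1}/2$ for $t\ge1$. Define
\[
 M(q)=\sum_{t\ge1}q_t,\qquad N(q)=\sum_{t\ge1}\frac{(q_{t-1}-q_t)^2}{q_{t+1}}\le2M(q),
\]
and
\begin{equation}\label{eq:tau}
 \tau_\star=\inf_{s\ge0}\ \sup_{q\in\mathcal Q}\Big\{s^2+\frac{4-2s-N(q)}{M(q)}\Big\}.
\end{equation}
Here $s^2$ will be the scaled reserve, and $q$ a strategy of the adversary.

\begin{lemma}\label{lem:tau}
$1.507<\tau_\star<1.510$.
\end{lemma}

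\begin{proof}
Take $q=(1,\,0.53,\,0.36,\,0.21,\,0.135,\dots)$, continued geometrically with ratio $0.6$. Then $M=1.4375$ and $N<1.1374$. Minimizing over $s$ gives $\tau_\star\ge(4-N)/M-M^{-2}>1.507$.

For the upper bound let
\[
 (g_0,\dots,g_8)=(0,\ 1.286,\ 0.786,\ 1.113,\ 0.922,\ 1.042,\ 0.968,\ 1.011,\ 0.98)
\]
and $g_t=1$ for $t\ge9$. Substitution shows that $1-g_{t-1}^2-2g_t+2g_{t+1}\ge0$ for all $t\ge1$. For any $q\in\mathcal Q$, sum the inequalities $(q_{t-1}-q_t)^2/q_{t+1}\ge2g_t(q_{t-1}-q_t)-g_t^2q_{t+1}$ to get
\[
 M+N\ge2g_1+\sum_{t\ge1}q_t(1-g_{t-1}^2-2g_t+2g_{t+1})\ge2.572 .
\]
The choice $s=0.714$ gives $\tau_\star\le0.714^2+1<1.510$.
\end{proof}

We next normalize the game. When $S\ne0$, call $\rho_b=R_b/S^2$ the \emph{relative budgets} and $\xi_b/S$ the \emph{shares}. Label one model \emph{active} and the other \emph{idle}, with shares $1-\eta$ and $\eta$ respectively. The labels may change with time. The \emph{position} after the split is the triple $(p,r,B)$ defined by
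\begin{equation}\label{eq:pos}
 p=k(\delta+\eta),\qquad \rho_\act=\Big(1+\delta-\frac pk\Big)^2+\frac rk,\qquad
 \rho_\idle=\frac{(p-k\delta)^2}{k^2}+B .
\end{equation}
The split fits the budgets exactly when $r,B\ge0$. Put $c=k/(4h^2)$ and $m=(1+\delta)^2$.

\begin{proposition}\label{prop:step}
Suppose $S\ne0$. As $y$ ranges over the measurements with $S^+\ne0$, the \emph{move} $z=2hS/S^+$ ranges over $\R\setminus\{0\}$. The next relative budgets of the currently idle and active models are, respectively,
\begin{equation}\label{eq:UV}
 U=c\Big[\Big(1-\frac{pz}k\Big)^2+\frac{Bz^2}k\Big],\qquad
 V=c\Big[(1-\nu z)^2+\frac{rz^2}{k^2}\Big],\qquad \nu=1+2\delta-\frac pk .
\end{equation}
If instead $\xi_1=\xi_{-1}=0$, both $R_b\ge0$ and $S^+\ne0$, then both next relative budgets are at least $c$, with equality at the first step.
\end{proposition}

\begin{proof}
By \eqref{eq:S}, $y-\xi_b=S^+/(2h)-\delta S-\xi_b$. Insert this in \eqref{eq:R} and divide by $(S^+)^2$.
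\end{proof}

\subsection{The optimal gain for large poles}

\begin{theorem}[Optimal gain, exact asymptotics]\label{thm:main}
As $a\to\infty$,
\[
 \gamma^\star=2a^2+C_\star+o(1),\qquad C_\star=\frac12+\frac{\tau_\star}4\in(0.8767,\ 0.8775).
\]
\end{theorem}

\begin{proof}
Fix $\tau$ and let $\gamma=2a^2+\frac12+\frac\tau4$. By \eqref{eq:large},
\begin{equation}\label{eq:regime}
 k\to\infty,\qquad k\delta\to2,\qquad m=1+O(1/k),\qquad k(c-m)\to\tau .
\end{equation}
We first show that $\tau\ge\tau_\star$ if $\gamma$ is achievable along a sequence $a\to\infty$. We then show that if $\tau_\star<\tau<2$, then $\gamma$ is achievable for all large $a$. With Lemma~\ref{lem:tau}, this proves the theorem.

For the first part, fix an achieving policy for each $a$ in the sequence. Consider all positions that it reaches for some measurement sequence, labelled so that $\eta\le\frac12$. They have $r,B\ge0$ by Lemma~\ref{lem:budget}.

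\medskip\noindent\textbf{A bound on the idle share:}
Let $\Sigma_0$ be the infimum of $\rho_1+\rho_{-1}$ over reachable positions. Then $\frac12\le\Sigma_0\le2c$, because the shares sum to one and $(c,c)$ is reachable. A model with relative budget $\rho$ and share $\beta$ has next relative budget
\begin{equation}\label{eq:one}
 c\big[(1-(\delta+\beta)z)^2+(\rho-\beta^2)z^2/k\big].
\end{equation}
Replace $1/k$ by $1$, sum over the two models and take the infimum over positions. For every $z\ne0$,
\[
 \Sigma_0\le c\big[2-2(1+2\delta)z+(\Sigma_0+2\delta+2\delta^2)z^2\big].
\]
With $z=1/\Sigma_0$ this becomes $\Sigma_0\le2-1/\Sigma_0+o(1)$. Hence $\Sigma_0\to1$.

Let $\bar\eta$ be the supremum of $\eta$ over reachable positions whose relative budgets are both at most $2$. Take such a position with $\eta\ge0$. The following estimates are uniform over these positions. By \eqref{eq:one}, the move $z=1$ leads to a total of $1-2\eta(1-\eta)+o(1)$. This is at least $\Sigma_0$, so $\eta=o(1)$. The move $z=3/2$ then leads to
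\[
 U=(1-\tfrac32\eta)^2+O(1/k),\qquad V=\tfrac14+o(1).
\]
Both are at most $2$, so the next active share is at least $1-o(1)$ and must be paid from $U$. Thus $1-\eta^+\le\sqrt U$, which gives $\bar\eta\ge\eta^+\ge\frac32\eta-O(1/k)$. Taking the supremum shows that $\bar\eta\le O(1/k)$. Therefore there is a constant $C$ such that, for large $a$,
\begin{equation}\label{eq:pC}
 p\le C\quad\text{at every reachable position with both relative budgets at most }2 .
\end{equation}

\medskip\noindent\textbf{The limiting game:}
Let $\mathcal Z$ be the set of points of $\R\times[0,\infty)\times[0,1]$ that are limits of reachable positions along subsequences $a\to\infty$. Along such a subsequence the relative budgets tend to $(1,B)$, so $p\le C$ on $\mathcal Z$.

Suppose that a sequence of reachable positions has $k(m-\rho_\act)\to G\in\R$ and $\rho_\idle\to B\le1$. Then $p$ is bounded above by \eqref{eq:pC}, and bounded below because $1+\delta-p/k\le\sqrt{\rho_\act}=1+O(1/k)$. By \eqref{eq:pos}, a subsequence converges to a point $(p,r,B)\in\mathcal Z$ with $2p-r=G$. Applied to the pair $(c,c)$, this shows that $\mathcal Z$ is nonempty.

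Now let reachable positions converge to $(p,r,B)\in\mathcal Z$, and play moves converging to $z\in(0,2)$. By \eqref{eq:UV} and \eqref{eq:regime},
\[
 k(m-U)\to2pz-Bz^2-\tau,\qquad V\to(1-z)^2<1 .
\]
By \eqref{eq:pC}, the model with relative budget $U$ becomes active. We obtain a point $(p^+,r^+,B^+)\in\mathcal Z$ with
\begin{equation}\label{eq:limit}
 2p^+-r^+=2pz-Bz^2-\tau,\qquad B^+=(1-z)^2 .
\end{equation}
For the particular moves $z=1/\nu\to1$ we have $k^2V\to r$. The last equation in \eqref{eq:pos} then shows that the successor satisfies
\begin{equation}\label{eq:reserve}
 B^+=0,\qquad (p^+-2)^2\le r .
\end{equation}

\medskip\noindent\textbf{Necessity:}
Let $\bar p=\sup\{p:(p,r,0)\in\mathcal Z\}$, which is finite by the above, and put $s=\max\{2-\bar p,0\}$. By \eqref{eq:reserve}, every point of $\mathcal Z$ has $r\ge s^2$. So \eqref{eq:limit} implies
\[
 2pz\le2p^++Bz^2+\tau-s^2 .
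\]
Start at any $(p_0,r_0,0)\in\mathcal Z$, take $q\in\mathcal Q$ and play $z_t=q_{t-1}/q_t\in(0,2)$ for $t=1,2,\dots$. Multiplication by $q_t$ gives
\[
 2p_{t-1}q_{t-1}\le2p_tq_t+\frac{B_{t-1}q_{t-1}^2}{q_t}+(\tau-s^2)q_t .
\]
Here $B_0=0$, $B_tq_t^2=(q_{t-1}-q_t)^2$ for $t\ge1$, and $p_tq_t\le Cq_t\to0$. Summing over $t$ and taking the supremum over $p_0$ yields
\[
 4-2s\le2\bar p\le N(q)+(\tau-s^2)M(q).
\]
This holds for every $q\in\mathcal Q$, so $\tau\ge\tau_\star$.

\medskip\noindent\textbf{A Bellman inequality:}
For the second part let $\tau_\star<\tau<2$. Choose $s\ge0$ such that $\sigma=\sup_q(4-2s-N(q))/M(q)$ satisfies $s^2+\sigma<\tau$. Write $\tau=s^2+\sigma+4\epsilon$. Define
\[
 F(B)=\inf_{q\in\mathcal Q}\big\{B/q_1+\sigma M(q)+N(q)\big\}\quad(0\le B\le1),\qquad F(B)=F(1)\quad(B>1).
\]
The sequences $q_t=\lambda^t$ with $\frac12<\lambda<1$ have $M=\lambda/(1-\lambda)$ and $N=(1-\lambda)/\lambda^2$. Letting $\lambda\to1$ shows that $\sigma\ge0$, and so $\epsilon<\frac12$. Letting $\lambda\to\frac12$ shows that $F(0)\le\sigma+2$. Since $q_1>\frac12$, the function $F$ is nondecreasing and $2$-Lipschitz. Altogether,
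\begin{equation}\label{eq:F}
 4-2s\le F(0)\le4,\qquad 0\le F\le6 .
\end{equation}
Given $q'\in\mathcal Q$ and $0<z<2$, the sequence $q=(1,q_0'/z,q_1'/z,\dots)$ belongs to $\mathcal Q$. It has $zM(q)=1+M(q')$ and $zN(q)=(1-z)^2/q_1'+N(q')$. Hence $zF(B)-Bz^2\le\sigma+F((1-z)^2)$ for $0\le B\le1$. This inequality is trivial for $z\le0$ and extends to $z=2$ by continuity. With $\epsilon'=\epsilon/12$, the bound $F\le6$ now gives
\begin{equation}\label{eq:bellman}
 zF(B)-Bz^2\le\sigma+F\big((1-z)^2\big)+\epsilon/2\qquad(0\le B\le1,\ z\le2+\epsilon').
\end{equation}

\medskip\noindent\textbf{The controller:}
Define two sets of pairs $(\rho_\act,\rho_\idle)$:
\begin{align*}
 \mathcal W_1&=\big\{k^2\rho_\idle\ge s^2+\epsilon,\quad k(\rho_\act-m)\ge s^2+3\epsilon-F(\rho_\idle)\big\},\\
 \mathcal W_2&=\big\{\rho_\idle\ge0,\quad \rho_\act\ge1+k^{3/2}\big\}.
\end{align*}
When $S=0$, the controller sets $\xi_1=\xi_{-1}=0$. Otherwise it labels the models so that their relative budgets lie in $\mathcal W_1$ or $\mathcal W_2$, resolving ties by a fixed rule. It then chooses
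\[
 p=\tfrac12F(\rho_\idle)\ \text{ on }\mathcal W_1,\qquad p=k\delta\ \text{ on }\mathcal W_2 .
\]
We show that, for large $a$, this split fits the budgets and a labelling is again available at the next step. All $o(1)$ terms below are uniform over the positions and moves under consideration. Note that $0\le p\le3$, $c\ge1$ and $\nu\to1$.

On $\mathcal W_2$ we have $B\ge0$ and $r\ge k^{5/2}$. On $\mathcal W_1$, equation \eqref{eq:pos} gives
\begin{equation}\label{eq:rB}
 r\ge s^2+3\epsilon+2p\delta-p^2/k\ge s^2+2\epsilon,\qquad B=\rho_\idle-o(1).
\end{equation}
If $k^2\rho_\idle\ge5$, then $B\ge0$ because $(p-k\delta)^2\le4+o(1)$. Otherwise $p=F(0)/2+o(1)$, and \eqref{eq:F} gives $(p-k\delta)^2\le s^2+o(1)\le k^2\rho_\idle$. Again $B\ge0$, so the split fits.

\medskip\noindent\textbf{Invariance:}
Every pair with both entries at least $c$ lies in $\mathcal W_1$. By Proposition~\ref{prop:step}, this handles steps from $S=0$, including the first. Steps to $S^+=0$ need no labelling. The remaining steps fall into four cases.
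\begin{enumerate}
\item If $z>k/6$, then $V\ge(\nu k/6-1)^2\ge1+k^{3/2}$. So $(V,U)\in\mathcal W_2$.
\item Let $z\le k/6$, and suppose that either the step is from $\mathcal W_1$ with $|z-1|>1+\epsilon'$, or it is from $\mathcal W_2$ with $|z|>\epsilon'$. Then $U\ge\frac14$. Also $V\ge1+\epsilon'$, by the first or the second term of $V$ respectively. So $(V,U)\in\mathcal W_1$.
\item From $\mathcal W_2$ with $|z|\le\epsilon'$, we have $V\ge\frac12$ and $k(U-m)\ge\tau-6\epsilon'-o(1)\ge s^2+3\epsilon$. So $(U,V)\in\mathcal W_1$.
\item From $\mathcal W_1$ with $|z-1|\le1+\epsilon'$, put $\bar B=\min\{\rho_\idle,1\}$. Since $V\ge(1-z)^2-o(1)$, we have $F(V)\ge F((1-z)^2)-o(1)$. By \eqref{eq:rB} and \eqref{eq:bellman},
\[
 k(U-m)\ge\tau-zF(\bar B)+\bar Bz^2-o(1)\ge s^2+\tfrac72\epsilon-F(V)-o(1).
\]
Minimizing $V$ over all $z$, with $r\ge s^2+2\epsilon$, gives
\[
 k^2V\ge\frac{s^2+2\epsilon}{\nu^2+(s^2+2\epsilon)/k^2}\ge s^2+\epsilon .
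\]
So $(U,V)\in\mathcal W_1$.
\end{enumerate}
By induction, $\xi_b(t)^2\le R_b(t)$ for all $b,t,y$. Lemma~\ref{lem:budget} shows that $\gamma$ is achieved.
\end{proof}

\subsection{Several copies of the plant}
The excess $\tau_\star/4$ over the lower bound is specific to dimension one. Let the signals in \eqref{eq:sys} take values in $\R^n$, with the same scalars $a$ and $b$. Use Euclidean norms in \eqref{eq:gain}, and call the optimal gain $\gamma_n^\star$.

\begin{theorem}[Orthogonal splitting]
For $n\ge2$ and $a>0$, $\gamma_1\le\gamma_n^\star\le\gamma_1+1/(4a^2)$. In particular, $\gamma_n^\star=2a^2+\frac12+O(a^{-2})$ as $a\to\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:budget} and Theorem~\ref{thm:lower} hold with inner products in place of products, taking $y(t)$ along a fixed unit vector in the latter. For the upper bound let $\gamma=\gamma_1+1/(4a^2)$. Lemma~\ref{lem:margin} and $2\delta<a^{-2}$ give $\Theta>1+\delta/2$, and hence $k\ge(h+H)^2+\alpha^2$.

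We maintain $R_b\ge0$ and $\Sigma=R_1+R_{-1}\ge|S|^2$. If $S=0$, take $\xi_1=\xi_{-1}=0$. Otherwise, as $n\ge2$, we can split $S$ into orthogonal parts with $|\xi_b|^2=R_b|S|^2/\Sigma\le R_b$. By orthogonality and the Cauchy--Schwarz inequality,
\[
 \Sigma^+\ge k\sum_b|y-\xi_b|^2=k\big(|y|^2+|y-S|^2\big)\ge|(h+H)y-\alpha(y-S)|^2=|S^+|^2 .\qedhere
\]
\end{proof}

\section{Conclusions}
For the scalar plant with unknown input sign, measurement noise forces a gain quadratic in the pole on every deterministic causal controller. A linear periodic controller comes within $1/2$ of the optimum for all $a\neq0$ and improves on the guarantees of \citet{KR22}. For large poles the optimal gain is $2a^2+C_\star+o(1)$, and it is approached by an observer-based policy that keeps part of its budget in reserve. The exact value at intermediate poles remains open. For the integrator it lies between $\sqrt{10}$ and $3.26$.

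\end{document}
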